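\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gtwo}{\mathcal{G}^{(2)}}
\newcommand{\Rtwo}{\mathcal{R}^{(2)}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\newtheorem{definition}[result]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[result]{Remark}

\title{Resonances in the two-point formula\\ for eigenvector overlaps of non-Hermitian sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
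\maketitle

\begin{abstract}
The two-point formula for the eigenvector overlaps of $\mathbf A+\mathbf U\mathbf B\mathbf U^*$, with $\mathbf U$ Haar unitary, requires the inversion of a $4\times4$ stability matrix. For bounded summands with non-scalar limits, we bound its smallest singular value from below and find all pairs of distinct bulk points where it vanishes. There are exactly two families of such resonances. Away from them, at bulk points satisfying an explicit regularity condition, the bound has the optimal order $|z-z'|^2$, and eigenvectors with separated eigenvalues are asymptotically orthogonal. For an explicit sum of two square-zero matrices, the two-resolvent correlator diverges at $z'=-z$, and the overlap between bulk eigenvalues $\lambda$ and $-\lambda$ is asymptotically a fixed negative multiple of the diagonal overlap. The lower bound also holds for two correlated sums.
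\end{abstract}

\section{Introduction}

Consider an $N\times N$ matrix $\mathbf M$ with distinct eigenvalues $\lambda_i$, and normalize its right and left eigenvectors by $\mathbf L_i^*\mathbf R_j=\delta_{ij}$. Their non-orthogonality is recorded by the overlaps
\begin{equation}
 \cO_{ij}=(\mathbf L_i^*\mathbf L_j)(\mathbf R_j^*\mathbf R_i).
\end{equation}
In the bulk of the Ginibre ensemble, $\cO_{ii}$ is of order $N$. For two separated eigenvalues, $\cO_{ij}$ is typically of order one and its mean is of order $1/N$. The mean has a macroscopic density whose only singularity in the bulk is on the diagonal \cite{CM,BD}.

Following the diagrammatic work of Nowak and Tarnowski \cite{NT}, Bousseyroux \cite{Bou} used replicas to express this density through the formula
\begin{equation}\label{eq:source}
 \Gtwo=\bigl[(\cG\otimes\cG')^{-1}-\Rtwo(\cG,\cG')\bigr]^{-1}.
\end{equation}
Here $\cG,\cG'$ are the hermitized Green functions at two points $z,z'$. The transform $\Rtwo$ is additive, so the formula is designed for sums $\mathbf M=\mathbf A+\mathbf U\mathbf B\mathbf U^*$ with $\mathbf U$ Haar unitary. It is derived far from the spectrum and then continued into the bulk. Where the inversion remains possible after this continuation is left open in \cite{Bou}.

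We answer this question for bounded summands with non-scalar limits. The inversion reduces to that of a $4\times4$ stability matrix $\cB$. We bound its smallest singular value below by a defect $\gamma$ built from mixed moments of order at most four, and show that $\cB$ is singular in the bulk exactly when $\gamma=0$. At distinct points this happens in two situations: both summands satisfy quadratic equations and $z,z'$ are mirror images, or the sum is a unitary plus a symmetry, up to weights and a shift, and $\{z,z'\}$ is one explicit pair. At regular bulk points (Definition~\ref{def:bulk}) and away from these resonances, the bound is $c|z-z'|^2$, and every sum attains this order. In the other direction, we construct a sum for which \eqref{eq:source} diverges at $z'=-z$, and for which $\cO_{ij}$ is comparable to $\cO_{ii}$ at a macroscopic distance.

Lower bounds of this kind are the deterministic input of two-resolvent local laws. They are known for matrices with independent entries \cite{CES}, where they lead to optimal eigenvector estimates \cite{CEX}, and for deformed Wigner matrices \cite{CEHK}. Angles between eigenvectors of some invariant ensembles are estimated in \cite{BZ}. The closest result that we know for two general summands is the theorem of Bao, Erd\H os and Schnelli \cite{BES}, which treats one spectral point of a Hermitian sum. As in that work, our bound comes from the equality case of a Cauchy--Schwarz inequality. The centered resolvents used below go back to Haagerup and Lehner \cite{Leh}. Our decomposition of eigenvectors is analogous to the analysis of boundary representations on trees \cite{FS}, and strong convergence has been applied to eigenvectors of Schreier graphs in \cite{BLS}.

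Sections~\ref{sec:setting}--\ref{sec:stab} set up the notation, and Section~\ref{sec:results} states the general results. Examples and correlated pairs follow in Sections~\ref{sec:examples} and~\ref{sec:pairs}. The proofs are in the appendices and do not use replicas.

\section{Setting and observables}\label{sec:setting}

Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\tau$, generated by two free subalgebras $\cA_1,\cA_2$. Throughout, $a,a'\in\cA_1$ and $b,b'\in\cA_2$ are \emph{non-scalar}, and
\[
 m=a+b,\qquad m'=a'+b'.
\]
A prime indicates a quantity computed from $(a',b',z')$ instead of $(a,b,z)$. The \emph{one-matrix case} is $a'=a$, $b'=b$. We call $x$ \emph{quadratic} if $x^2-t_xx$ is a scalar for some $t_x\in\C$; for non-scalar $x$ the number $t_x$ is unique. The letters $c,C$ denote positive constants.

A \emph{matrix model} consists of deterministic $N\times N$ matrices of uniformly bounded norm such that $(\mathbf A,\mathbf A')\to(a,a')$ and $(\mathbf B,\mathbf B')\to(b,b')$ in $*$-moments. With one Haar unitary $\mathbf U$, we put $\mathbf M=\mathbf A+\mathbf U\mathbf B\mathbf U^*$ and $\mathbf M'=\mathbf A'+\mathbf U\mathbf B'\mathbf U^*$.

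\subsection{Hermitization}

Let $\E$ apply $\tau$ to each entry of a matrix over $\cA$, and write
\[
 \hat x=\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad
 Z(v,w)=\begin{pmatrix}-iv&w\\\bar w&-iv\end{pmatrix}.
\]
For $v>0$ and $y=w-x$,
\begin{equation}\label{eq:blocks}
 (Z(v,w)-\hat x)^{-1}=\begin{pmatrix}ivQ&yP\\Py^*&ivP\end{pmatrix},
 \qquad P=(y^*y+v^2)^{-1},\quad Q=(yy^*+v^2)^{-1}.
\end{equation}
For $\eta>0$, the resolvent of the sum and its Green function are
\[
 G=(Z(\eta,z)-\hat m)^{-1},\qquad
 \cG=\E G=\begin{pmatrix}i\fo&\bar\fg\\\fg&i\fo\end{pmatrix}.
\]

\subsection{Products of two resolvents}

We regard the two-point function as a linear map on $M_2(\C)$, equipped with the Hilbert--Schmidt scalar product:
\begin{equation}
 \Gtwo(Y)=\E[GYG'],\qquad D_\eta(z,z')=\tau(G_{21}G'_{12}),\qquad
 D=\lim_{\eta\downarrow0}D_\eta .
\end{equation}
By asymptotic freeness \cite{MS}, $\Gtwo$ is the large-$N$ limit of the corresponding quantity in any matrix model. The overlap density predicted in \cite{Bou} is $\pi^{-2}\partial_{\bar z}\partial_{z'}D$. In all statements about $D$, the limit $N\to\infty$ is taken first. Our statements about actual eigenvectors are proved separately.

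\section{One-point equations and the bulk}

We use the following form of \cite[Theorem~2.2]{BMS}. Let $X,X'$ be self-adjoint and free over $M_k(\C)$, and put $h_X(\Omega)=[\E(\Omega-X)^{-1}]^{-1}-\Omega$. If $\Im Z<0$, then $\Omega\mapsto Z+h_{X'}(Z+h_X(\Omega))$ has a unique fixed point with $\Im\Omega<0$. It is the limit of the iterates from any such starting point, and $\E(Z-X-X')^{-1}=\E(\Omega-X)^{-1}$.

For $\hat a,\hat b$, the iteration preserves matrices of the form $Z(v,w)$. Hence, for $\eta>0$, there are unique $\Omega_a=Z(v_a,w_a)$ and $\Omega_b=Z(v_b,w_b)$ with $v_a,v_b>0$ such that
\begin{equation}\label{eq:one}
 \E G_a=\E G_b=\cG,\qquad \Omega_a+\Omega_b=Z(\eta,z)+F,
\end{equation}
where $G_a=(\Omega_a-\hat a)^{-1}$, $G_b=(\Omega_b-\hat b)^{-1}$ and $F=\cG^{-1}$. With $\nu=\fo^2+|\fg|^2$, the second equation reads
\begin{equation}\label{eq:scalar}
 v_a+v_b=\eta+\fo/\nu,\qquad w_a+w_b=z+\bar\fg/\nu .
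\end{equation}
A \emph{solution} of \eqref{eq:one} always means one of this form, with $v_a,v_b>0$.

\begin{definition}[Bulk and regular points]\label{def:bulk}
A point $z$ is a \emph{bulk point} if \eqref{eq:one} has a solution at $\eta=0$. A bulk point is \emph{regular} unless one of the following holds:
\begin{enumerate}
\item[(a)] $a$ and $b$ are quadratic and $2z=t_a+t_b$;
\item[(b)] $a$ and $z-b$ are normal, with spectra in one common circle or line.
\end{enumerate}
\end{definition}

If one summand is not normal, at most one bulk point fails to be regular. The next lemma identifies the definition with the usual condition $\fo>0$.

\begin{lemma}\label{lem:bulk}
If $\cG$ has a finite limit point with $\fo>0$ as $\eta\downarrow0$, then $z$ is a bulk point. The regular points form an open set. There the solution at $\eta=0$ is unique, and the solution of \eqref{eq:one} is real-analytic in $(z,\eta)$ through $\eta=0$.
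\end{lemma}

At regular points we write $\rho=\pi^{-1}\partial_{\bar z}\fg|_{\eta=0}$ for the density of the Brown measure.

\section{The stability matrix and the defect}\label{sec:stab}

\begin{definition}[Stability matrix]
Given solutions of \eqref{eq:one} for $(a,b,z)$ and $(a',b',z')$ with the same $\eta\ge0$, put
\[
 K_a(Y)=\E\bigl[(FG_a-1)\,Y\,(G_a'F'-1)\bigr],
\]
and define $K_b$ in the same way. The stability matrix is $\cB=1-K_bK_a$.
\end{definition}

Write $\Gtwo_0(Y)=\cG Y\cG'$. For $\eta>0$, subordination gives
\begin{equation}\label{eq:master}
 \Gtwo=\Gtwo_0\,(1+K_a)\,\cB^{-1}(1+K_b);
\end{equation}
see Appendix~\ref{app:master}. This is \eqref{eq:source} for a sum. Indeed, \eqref{eq:source} applied to $a$ alone assigns to its transform the value $\Rtwo_a=[1-(1+K_a)^{-1}](\Gtwo_0)^{-1}$. Whenever $\Rtwo_a$ and $\Rtwo_b$ are finite,
\[
 (\Gtwo_0)^{-1}-\Rtwo_a-\Rtwo_b=(1+K_b)^{-1}\,\cB\,(1+K_a)^{-1}(\Gtwo_0)^{-1}.
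\]
The form \eqref{eq:master} requires no choice of branch.

\begin{definition}[Defect]
Put $f=z-b$ and $f'=z'-b'$. For $k\in\C^4$, let $\pi_k(x,y)=k_0+k_1x+k_2y+k_3xy$. The defect is
\begin{equation}\label{eq:gamma}
 \gamma(z,z')=\min_{\epsilon,\epsilon'\in\{1,*\}}\ \min_{|k|=1}
 \Bigl(\|\pi_k(a^\epsilon,a'^{\epsilon'})\|_2^2+\|\pi_k(f^\epsilon,f'^{\epsilon'})\|_2^2\Bigr),
\end{equation}
where $\|x\|_2^2=\tau(x^*x)$. We call $(\epsilon,\epsilon')$ the \emph{type}.
\end{definition}

Thus $\gamma$ is the least eigenvalue among four explicit $4\times4$ Gram matrices. It can be evaluated without solving \eqref{eq:one}.

\section{Lower bound and resonances}\label{sec:results}

\begin{result}[Lower bound]\label{res:lower}
For any two solutions of \eqref{eq:one} with the same $\eta\in[0,1]$, the smallest singular value of $\cB$ satisfies
\begin{equation}\label{eq:lower}
 s_{\min}(\cB)\ge c\,\bigl(\gamma(z,z')+\eta\bigr).
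\end{equation}
The constant depends only on a common upper bound for the norms of the summands and for all the parameters $|z|,|w|,v,1/v$ of the two solutions. At $\eta=0$, the matrix $\cB$ is singular if and only if $\gamma(z,z')=0$.
\end{result}

By \eqref{eq:master} and Lemma~\ref{lem:bulk}, $D$ exists and is real-analytic at pairs of regular points with $\gamma>0$, and $|D|\le C/\gamma$ on compact sets of regular points.

\begin{result}[Resonances of one matrix]\label{res:class}
In the one-matrix case, let $z\ne z'$ be bulk points. At $\eta=0$, the matrix $\cB$ is singular if and only if one of the following holds.
\begin{enumerate}
\item[(M)] Both $a$ and $b$ are quadratic, and $z+z'=t_a+t_b$.
\item[(U)] Up to additive constants, one summand is $pu$ and the other is $qs$, where $u$ is unitary, $s=s^*=s^{-1}$, $q\in\C$ and $0<p<|q|$. Moreover, writing $m=z_0+pu+qs$,
\[
 \{z,z'\}=\bigl\{z_0\pm q\sqrt{1-p^2/|q|^2}\bigr\}.
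\]
\end{enumerate}
On a compact set of pairs of regular points containing no such pair, $\gamma\ge c|z-z'|^2$.
\end{result}

The exponent two cannot be lowered for any sum.

\begin{result}[Optimality]\label{res:sharp}
In the one-matrix case, let $z_0$ be regular. Then $\rho(z_0)>0$ and
\begin{equation}\label{eq:diag}
 \lim_{\substack{z,z'\to z_0\\ z\ne z'}}|z-z'|^2D(z,z')=\frac{\fo(z_0)^2}{\pi\rho(z_0)} .
\end{equation}
In particular, $s_{\min}(\cB)\asymp|z-z'|^2$ at $\eta=0$ near $(z_0,z_0)$.
\end{result}

The defect also controls the eigenvectors of finite matrices. Fix a matrix model and compact sets $\mathcal K,\mathcal K'$ of regular points of $m,m'$. Keep the parameters $\Omega$ at their limiting values for $\eta=0$. Let $\delta_N$ be the largest change in $\E G_a$, $\E G_a'$, $\E[G_aYG_a']$ and their analogues for $b$ when the operators are replaced by the matrices and $\tau$ by $N^{-1}\Tr$. The supremum is over $z\in\mathcal K$, $z'\in\mathcal K'$ and $\|Y\|\le1$. Polynomial approximation gives $\delta_N\to0$, and $\delta_N=0$ if the $*$-moments do not depend on $N$.

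\begin{result}[Eigenvectors]\label{res:vectors}
Let $\mathbf X$ be deterministic with $\|\mathbf X\|\le1$. For large $N$, the following holds with probability at least $1-e^{-\sqrt N}$. If $\xi$ and $\xi'$ are unit eigenvectors of $\mathbf M$ and $\mathbf M'$, each either left or right, with eigenvalues $\lambda\in\mathcal K$ and $\lambda'\in\mathcal K'$, then
\[
 \gamma(\lambda,\lambda')\,|\langle\xi',\mathbf X\xi\rangle|\le C\bigl(N^{-1/28}+\delta_N^{1/2}\bigr).
\]
\end{result}

For one matrix with simple eigenvalues $\lambda_i,\lambda_j\in\mathcal K$, this gives
\begin{equation}\label{eq:ratio}
 \frac{|\cO_{ij}|}{\sqrt{\cO_{ii}\cO_{jj}}}\le C\,\frac{N^{-1/14}+\delta_N}{\gamma(\lambda_i,\lambda_j)^2}.
\end{equation}

\begin{remark}
We do not expect these powers of $N$ to be optimal, and we do not treat the spectral edge. The matrices $\mathbf A,\mathbf B$ may have outliers, and no local law is assumed.
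\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Sums without resonances}

Suppose that one summand is neither normal nor quadratic. Then every bulk point is regular, and neither (M) nor (U) can occur. The inversion is therefore possible at all pairs of distinct bulk points. This covers every non-scalar deformation of a Ginibre matrix, and the sum of an elliptic matrix and a product of two Ginibre matrices that is studied numerically in \cite{Bou}.

\subsection{Two square-zero matrices}\label{sec:nil}

Let $N=2n$, let $\alpha,\beta>0$ be distinct, and take
\begin{equation}\label{eq:example}
 \mathbf M=\alpha\mathbf J+\beta\,\mathbf U\mathbf J\mathbf U^*,\qquad
 \mathbf J=\begin{pmatrix}0&\mathbf 1_n\\0&0\end{pmatrix},\qquad
 \vartheta=\frac{\alpha-\beta}{\alpha+\beta}.
\end{equation}
The symmetry of the spectrum of such a sum is classical \cite{WW}, and Brown measures of free sums of $2\times2$ matrices are studied in \cite{BL}. Our concern is the overlaps.

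Put $s=|w|^2+v^2$. Inverting a $2\times2$ matrix shows that $\E(Z(v,w)-\hat a)^{-1}$ has entries
\[
 \fg=\frac{\bar ws}{s^2+\alpha^2v^2},\qquad \fo=\frac{v(s+\alpha^2/2)}{s^2+\alpha^2v^2}.
\]
On the punctured disk $\mathcal D=\{0<|z|^2<\alpha\beta/2\}$, set $\kappa=(\alpha\beta-2|z|^2)^{1/2}$ and
\begin{equation}\label{eq:nilsol}
 w_a=\frac{\alpha^2z}{\alpha^2+\kappa^2},\qquad v_a=\frac{\alpha\kappa|z|}{\alpha^2+\kappa^2}.
\end{equation}
Define $w_b,v_b$ with $\beta$ in place of $\alpha$. Both summands then give
\[
 \fg=\frac{\bar z}{\alpha\beta-|z|^2},\qquad
 \fo=\frac{(\alpha+\beta)\kappa}{2|z|(\alpha\beta-|z|^2)},\qquad
 \nu=\frac{(\alpha^2+\kappa^2)(\beta^2+\kappa^2)}{4|z|^2(\alpha\beta-|z|^2)^2},
\]
and \eqref{eq:scalar} holds with $\eta=0$. Every point of $\mathcal D$ is therefore regular, and every pair $(z,-z)$ satisfies (M).

\begin{result}[Mirror overlaps]\label{res:mirror}
The ensemble \eqref{eq:example} has the following properties.
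\begin{enumerate}
\item[(i)] For $z_0\in\mathcal D$, we have $|D(z,z')|\asymp|z+z'|^{-2}$ for $(z,z')$ near $(z_0,-z_0)$ with $z'\ne-z$.
\item[(ii)] Almost surely the eigenvalues are simple and occur in pairs $\lambda_{i^\star}=-\lambda_i$. For compact $\mathcal K\subset\mathcal D$, almost surely for all large $N$ and all $\lambda_i\in\mathcal K$,
\begin{equation}
 \cO_{ii^\star}=-\bigl(\vartheta^2+O(N^{-1/28})\bigr)\,\cO_{ii},\qquad \cO_{ii}\ge cN^{1/14}.
\end{equation}
\item[(iii)] Some compact $\mathcal K\subset\mathcal D$ contains at least $N/20$ eigenvalues, almost surely for all large $N$.
\end{enumerate}
\end{result}

\begin{remark}
The defect in \eqref{eq:ratio} therefore cannot be replaced by a positive function of the distance. The measure $N^{-1}\sum_{i\ne j}\cO_{ij}\delta_{\lambda_i}\otimes\delta_{\lambda_j}$ gives a mass with real part at most $-cN^{1/14}$ to $\{(z,-z):z\in\mathcal K\}$. This set has Lebesgue measure zero and lies away from the diagonal. Against smooth test functions, nearby pairs may compensate this mass; we make no claim about such weak limits.
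\end{remark}

\subsection{A unitary plus a symmetry}

Case (U) also occurs. Let $a=u$ be unitary and $b=qs$ with $s=s^*=s^{-1}$, where $\tau(u)=\tau(s)=0$ and $q>1$. At $z=\pm\sqrt{q^2-1}$, the values $(v_a,w_a,v_b,w_b)=(1,0,1,z)$ solve \eqref{eq:one} with $\fo=1/2$ and $\fg=0$. These two points are in the bulk and $\cB$ is singular there. We do not claim that $D$ diverges in this case, since the outer factors in \eqref{eq:master} can also be singular.

\section{Two matrices}\label{sec:pairs}

Results~\ref{res:lower} and~\ref{res:vectors} apply to correlated sums, and so to the mixed overlaps of \cite{Bou}. The resonances then have a geometric description.

\begin{result}[M\"obius criterion]
Assume that $a$ has no eigenvalue, and let $z,z'$ be bulk points of $m,m'$. At $\eta=0$, the matrix $\cB$ is singular if and only if there are $\epsilon\in\{1,*\}$ and a M\"obius map $\varphi$, with no pole on the spectra involved, such that
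\[
 a'=\varphi(a^\epsilon),\qquad z'-b'=\varphi\bigl((z-b)^\epsilon\bigr).
\]
\end{result}

\begin{proof}
Such a map gives $\gamma=0$ after clearing the denominator. Conversely, let $\pi_k\ne0$ annihilate both pairs in \eqref{eq:gamma}. If $k_3=0$, then $k_1k_2\ne0$ because the operators are non-scalar, and the relation is affine. Otherwise it reads $(x-\lambda)(y-\mu)=r$. Here $r\ne0$, since $a$ and $a^*$ have no eigenvalue. One-sided inverses in $\cA$ are two-sided, so $y=\mu+r(x-\lambda)^{-1}$. Take adjoints if $\epsilon'=*$, and apply Result~\ref{res:lower}.
\end{proof}

\appendix

\section{Proof of the lower bound}

\subsection{Centered resolvents}

For a solution of \eqref{eq:one}, define
\[
 S_a=\sqrt{v_a/v_b}\,(FG_a-1),\qquad S_b=\sqrt{v_b/v_a}\,(FG_b-1).
\]
Let $P_a,Q_a$ be the operators in \eqref{eq:blocks} belonging to $G_a$. Then $G_a^*G_a=G_aG_a^*=\diag(Q_a,P_a)$, and $\E$ maps this matrix to $\fo/v_a$. Also $F^*F=FF^*=1/\nu$. With \eqref{eq:scalar}, this gives
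\begin{equation}\label{eq:ward}
 \E S_a=0,\qquad \E[S_a^*S_a]=\E[S_aS_a^*]=1-\eta/v_b,
\end{equation}
and the same with $a,b$ exchanged.

The first assertion of Lemma~\ref{lem:bulk} follows. Along the given sequence, $v_a+v_b\to\fo/\nu>0$. The $w$'s stay bounded, since otherwise $\cG\to0$ along a subsequence. Pass to a convergent subsequence. If $v_b\to0$, then $\E[(FG_a-1)^*(FG_a-1)]=(v_b-\eta)/v_a\to0$. The limit of $G_a$ would be a constant matrix, and $a$ would be scalar. The same argument applies to $v_a$.

Put
\[
 T_aY=\E[S_aYS_a'^*],\qquad T_bY=\E[S_bYS_b'^*],\qquad \cS=1-T_bT_a.
\]
With $\sigma=\diag(1,-1)$, we have $\sigma G_a'\sigma=-G_a'^*$ and $\sigma F'\sigma=-F'^*$. The unitary map $Y\mapsto Y\sigma$ therefore conjugates $K_a,K_b$ to multiples of $T_a,T_b$, with reciprocal factors. Hence $\cB$ and $\cS$ are unitarily equivalent, and we work with $\cS$.

\subsection{A sum of two squares}\label{app:squares}

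On $M_2(\cA)$ use the tracial norm $\|X\|_2^2=\Tr\E[X^*X]$. For constant matrices $Y,Y_2$, we have $\langle Y_2,T_aY\rangle=\langle Y_2S_a',S_aY\rangle$. By \eqref{eq:ward} and Cauchy--Schwarz, $\|T_a\|$ and $\|T_b\|$ are at most $1-c\eta$. Fix $Y$ with $\|Y\|_2=1$. Then
\begin{equation}\label{eq:eta}
 \Re\langle Y,\cS Y\rangle\ge c\eta .
\end{equation}
Take $Y_2=T_aY$. Expanding the squares and using \eqref{eq:ward} gives
\begin{equation}\label{eq:squares}
 \|S_aY-Y_2S_a'\|_2^2+\|S_bY_2-YS_b'\|_2^2\le2\Re\langle Y,\cS Y\rangle .
\end{equation}
Indeed, the first square is at most $1-\|Y_2\|_2^2$, and the second is at most $1+\|Y_2\|_2^2-2\Re\langle Y,T_bT_aY\rangle$.

We now clear the resolvents. Put $W=(v_bv_a'/v_av_b')^{1/2}Y_2$. Up to positive scalar factors, the two differences in \eqref{eq:squares} are
\[
 (FG_a-1)Y-W(F'G_a'-1),\qquad (FG_b-1)W-Y(F'G_b'-1).
\]
Multiply the first by $G_a^{-1}\cG$ on the left and by $G_a'^{-1}$ on the right, and treat the second in the same way. The results are $\Theta_{Y,W}(\Omega_a-\hat a,\Omega_a'-\hat a')$ and $\Theta_{W,Y}(\Omega_b-\hat b,\Omega_b'-\hat b')$, where
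\[
 \Theta_{Y,W}(X,X')=YX'-X\cG WF'+X\cG(W-Y)X'.
\]
Expansion with $F\cG=1$ shows that
\[
 \Theta_{W,Y}(F-X,F'-X')=-\Theta_{Y,W}(X,X').
\]
Moreover, $\Omega_b-\hat b=F-(\Omega_a-\hat f)-i\eta$ by \eqref{eq:one}. The two differences thus lead to the same expression
\[
 p(x,y)=\Theta_{Y,W}(\Omega_a-\hat x,\Omega_a'-\hat y)
 =\theta_0+\hat x\theta_1+\theta_2\hat y+\hat x\theta_3\hat y,
\]
evaluated at $(a,a')$ and, up to sign and $O(\eta)$, at $(f,f')$. Consequently,
\begin{equation}\label{eq:p}
 \|p(a,a')\|_2^2+\|p(f,f')\|_2^2\le C\,\Re\langle Y,\cS Y\rangle+C\eta^2 .
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:theta}
 \theta_3=\cG(W-Y),\qquad \theta_2=-Y-\Omega_a\theta_3,\qquad \theta_1=\cG WF'-\theta_3\Omega_a'.
\end{equation}
The middle identity implies $\sum_j\|\theta_j\|_2^2\ge c$.

The entries $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$ of $p(x,y)$ are polynomials $\pi_k$ in $(x,y^*)$, $(x,y)$, $(x^*,y^*)$, $(x^*,y)$, respectively. Each of the sixteen entries of $\theta_0,\dots,\theta_3$ occurs as exactly one coefficient. The left side of \eqref{eq:p} is therefore at least $c\gamma$. Together with \eqref{eq:eta}, this gives $\Re\langle Y,\cS Y\rangle\ge c(\gamma+\eta)$ and proves \eqref{eq:lower}.

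\subsection{The two-point formula}\label{app:master}

Let $\eta>0$. Since $\cB$ is invertible, the system $Y_a=Y+K_bY_b$, $Y_b=Y+K_aY_a$ has a solution, with $Y_a=\cB^{-1}(1+K_b)Y$. Apply the subordination theorem to $\hat a\oplus\hat a'$ and $\hat b\oplus\hat b'$ at the block upper triangular matrix with diagonal $Z(\eta,z),Z(\eta,z')$ and a small corner $Y$. Block inversion gives
\[
 h_{\hat a\oplus\hat a'}\begin{pmatrix}\Omega_a&Y_a\\0&\Omega_a'\end{pmatrix}
 =\begin{pmatrix}h_{\hat a}(\Omega_a)&K_aY_a\\0&h_{\hat a'}(\Omega_a')\end{pmatrix},
\]
and similarly for $b$. The argument on the left is therefore the unique fixed point. Comparing corners of the Green functions gives $\Gtwo(Y)=\E[G_aY_aG_a']=\Gtwo_0(1+K_a)Y_a$. This is \eqref{eq:master}.

\subsection{Regular points}\label{app:regular}

Consider the one-matrix case and put $d=z'-z$, so that $f'=f+d$.

At $d=0$, a non-trivial relation of type $(1,*)$ or $(*,1)$ exists exactly in case (b) of Definition~\ref{def:bulk}. Indeed, its real or imaginary part is a non-trivial self-adjoint relation satisfied by both $a$ and $f$. It says that a non-zero multiple of $x$ has scalar real part, or that $x-x_0$ is a fixed multiple of a unitary. The converse is clear.

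For type $(1,1)$,
\begin{equation}\label{eq:four}
 \bigl(\pi_k(a,a),\pi_k(f,f')\bigr)=k_0(1,1)+(k_1+k_2)(a,f)+k_3(a^2,ff')+dk_2(0,1).
\end{equation}
The four pairs on the right are linearly dependent exactly when $a,f$ are quadratic with $t_f=t_a-d$. Since $t_f=2z-t_b$, this condition is $z+z'=t_a+t_b$. Type $(*,*)$ follows by taking adjoints. At a regular point $z_0$ the four pairs are independent. By continuity, cases (a) and (b) are excluded near $z_0$, and
\begin{equation}\label{eq:gammad}
 \gamma(z,z')\ge c|z-z'|^2\qquad\text{near }(z_0,z_0).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $z$ be regular and $\eta=0$. If the two solutions coincide, then $\ker\cS=\ker\cS^*=\C1$. For any bulk point $z'$, the kernel of $\cS$ has dimension at most one.
\end{lemma}

\begin{proof}
If the solutions coincide, $1$ belongs to both kernels by \eqref{eq:ward}. Let $\cS Y=0$. By \eqref{eq:p} and the preceding discussion, the diagonal entries of $p$ are zero, and its other entries are multiples of $x-y$ and $x^*-y^*$. Thus $\theta_3=0$ and $W=Y$. Both $\theta_2=-Y$ and $\theta_1=\cG YF$ are diagonal, and $(\theta_1)_{22}=Y_{11}$. The $(2,2)$ entry of $F\theta_1=YF$ gives $(\theta_1)_{22}=Y_{22}$, since $F_{22}\ne0$. Hence $Y$ is scalar.

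For general $z'$, let $Y,\tilde Y\in\ker\cS$. Both squares in \eqref{eq:squares} vanish, so
\[
 \E[S_aY\tilde Y^*S_a^*]=Y_2\tilde Y_2^*,\qquad \E[S_bY_2\tilde Y_2^*S_b^*]=Y\tilde Y^*.
\]
By the first part, $Y\tilde Y^*$ is scalar. Every non-zero element of the kernel is thus a multiple of a unitary, and any two are proportional.
\end{proof}

To finish Lemma~\ref{lem:bulk}, write \eqref{eq:one} as $\Omega_a-Z-h_{\hat b}(Z+h_{\hat a}(\Omega_a))=0$, with $Z=Z(\eta,z)$. This is an equation in the real three-dimensional space of matrices $Z(v,w)$. Its derivative in $\Omega_a$ is the restriction of $\cB$ for coinciding solutions. At a regular point $\ker\cB=\C\sigma$, which meets that space only in zero. The analytic implicit function theorem extends any solution at $\eta=0$ to nearby $(z,\eta)$. Uniqueness for $\eta>0$ then gives uniqueness at $\eta=0$.

\section{Approximate eigenvectors and the classification}

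In this appendix $\eta=0$, and $\cA$ acts on $L^2(\cA)$ by left multiplication. Scalar products are antilinear in the first argument. A reduced word is an alternating product of centered elements of $\cA_1$ and $\cA_2$. Let $\Pi_a$ and $\Pi_b$ project onto the closed spans of the reduced words that begin in $\cA_1$ and in $\cA_2$, and let $\Pi_0$ project onto $\C1$. By freeness, these projections sum to the identity, and
\begin{equation}\label{eq:free}
 \Pi_a^\perp x\,\Pi_a^\perp=\tau(x)\Pi_a^\perp\qquad(x\in\cA_1),
\end{equation}
with the analogous identity for $\Pi_b$.

\subsection{The cross-Gram matrix}

Call $\xi$ a right $\varepsilon$-eigenvector if $\|\xi\|\le1$ and $\|(m-z)\xi\|\le\varepsilon$. Left $\varepsilon$-eigenvectors are defined with $(m-z)^*$.

\begin{lemma}\label{lem:gram}
Let $\xi,\xi'$ be $\varepsilon$-eigenvectors of $m,m'$ at bulk points $z,z'$, each either left or right. Let $x\in\cA_1$ with $\|x\|\le1$.
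\begin{enumerate}
\item[(i)] We have $s_{\min}(\cS)\,|\langle\xi',x\xi\rangle|\le C\sqrt\varepsilon$.
\item[(ii)] In the one-matrix case with $z=z'$ regular, $|\langle\xi',x\xi\rangle|\le C\sqrt\varepsilon$ in each of three situations: one vector is left and the other right; both are right and $\tau(xP_a)=0$; both are left and $\tau(xQ_a)=0$.
\end{enumerate}
The constants are uniform on compact sets of regular points.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. Let $\Xi\in L^2(\cA)^2$ have $\xi$ in position $j$ and zero in the other position, with $j=1$ for a left vector and $j=2$ for a right vector. Then $\|(Z(0,z)-\hat m)\Xi\|\le\varepsilon$. Put
\[
 \psi_a=v_a^{-1/2}(\Omega_a-\hat a)\Xi,\qquad \chi_a=\Pi_a\psi_a,
\]
and define $\psi_b,\chi_b$ likewise. Equation \eqref{eq:one} gives $\psi_b=S_a\psi_a+O(\varepsilon)$. Since $\E S_a=0$, \eqref{eq:free} yields $\Pi_a^\perp\psi_b=\Pi_a^\perp S_a\chi_a+O(\varepsilon)$. By \eqref{eq:ward} and \eqref{eq:free}, $S_a^*$ is isometric on the range of $\Pi_a^\perp$. Hence
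\[
 \|\chi_a-S_a^*\Pi_a^\perp\psi_b\|^2+\|\Pi_0\psi_b\|^2=\|\chi_a\|^2-\|\chi_b\|^2+O(\varepsilon).
\]
Add the identity obtained by exchanging $a$ and $b$. With $\approx$ denoting equality up to $O(\sqrt\varepsilon)$, we find
\begin{equation}\label{eq:chi}
 \chi_a\approx S_a^*\chi_b,\qquad \chi_b\approx S_b^*\chi_a,\qquad \Pi_0\psi_a\approx0 .
\end{equation}
The $j$th components of $\psi_a$ and $\psi_b$ are $-i\sqrt{v_a}\,\xi$ and $-i\sqrt{v_b}\,\xi$. Therefore
\begin{equation}\label{eq:xi}
 \xi\approx i\bigl(v_a^{-1/2}\chi_a+v_b^{-1/2}\chi_b\bigr)_j\approx iv_b^{-1/2}(G_a^*F^*\chi_b)_j .
\end{equation}

Do the same for $\xi'$, in position $j'$, and form the cross-Gram matrices
\[
 (\Gamma_a)_{pq}=\langle(\chi_a')_q,(\chi_a)_p\rangle,\qquad
 (\Gamma_b)_{pq}=\langle(\chi_b')_q,(\chi_b)_p\rangle .
\]
By \eqref{eq:chi} and \eqref{eq:free}, for $\|Y\|\le1$,
\[
 \langle Y,\Gamma_a\rangle=\langle\chi_a',Y^*\chi_a\rangle
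 \approx\langle\chi_b',\E[S_a'Y^*S_a^*]\chi_b\rangle=\langle T_aY,\Gamma_b\rangle .
\]
Thus $\Gamma_a\approx T_a^*\Gamma_b$. Likewise $\Gamma_b\approx T_b^*\Gamma_a$, and so $\cS^*\Gamma_a\approx0$. Finally, \eqref{eq:xi} and \eqref{eq:free} give
\[
 \langle\xi',x\xi\rangle\approx(v_bv_b')^{-1/2}\,\tau\bigl(x\,(G_a^*F^*\Gamma_bF'G_a')_{jj'}\bigr).
\]
This proves (i). In (ii), Lemma~\ref{lem:kernel} shows that $\Gamma_a$ is scalar up to $O(\sqrt\varepsilon)$. The same holds for $\Gamma_b$, since $T_b^*1=1$. The claim follows from $G_a^*F^*FG_a=\nu^{-1}\diag(Q_a,P_a)$.
\end{proof}

\begin{remark}\label{rem:robust}
Suppose that the summands are replaced by other bounded operators in two free algebras, while the parameters $\Omega$ and $F$ are kept. The proof of (i) uses their distribution only through \eqref{eq:ward} and the maps $T_a,T_b$. If these change by $O(\delta)$, every estimate above holds with $\varepsilon+\delta$ in place of $\varepsilon$, and with the original $\cS$.
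\end{remark}

\subsection{A vanishing defect forces a singularity}

\begin{lemma}\label{lem:exist}
Let $z$ be a bulk point and $0\ne h\in\cA_1$. There is a bounded sequence $\xi_n\in L^2(\cA)$ with $(m-z)\xi_n\to0$ and $\liminf\|h\xi_n\|>0$. The same holds for $(m-z)^*$.
\end{lemma}

\begin{proof}
Let $V=S_b^*S_a^*$ and $X_n=n^{-1/2}(V+\dots+V^n)$. Freeness and \eqref{eq:ward} give $\E[X_nX_n^*]=1$ and $\|X_n-VX_n\|_2\to0$. Put $\tilde X_n=(FG_a-1)^*X_n$. Then
\[
 \Xi_n:=X_n+\tilde X_n=G_a^*F^*X_n=G_b^*F^*\tilde X_n+o(1).
\]
Multiply the last two expressions by $\Omega_a^*-\hat a$ and $\Omega_b^*-\hat b$ respectively, and add. By \eqref{eq:one}, $(Z(0,z)-\hat m)\Xi_n\to0$. The entries in the first row of $\Xi_n$ are thus approximate left eigenvectors, and those in the second row are approximate right eigenvectors. By \eqref{eq:free}, the two rows of $h\Xi_n$ have squared norms $\tau(hQ_ah^*)/\nu$ and $\tau(hP_ah^*)/\nu$. These are positive and independent of $n$.
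\end{proof}

Suppose that $\gamma=0$. Write the two relations as $\pi_k(x,y)=\pi_k(\tilde x,\tilde y)=0$, with $(x,y)=(a^\epsilon,a'^{\epsilon'})$ and $(\tilde x,\tilde y)=(f^\epsilon,f'^{\epsilon'})$. Put $h=k_1+k_3y$. Then $h\ne0$, because $y$ is non-scalar and $k\ne0$. Lemma~\ref{lem:exist} provides $\xi_n'$ with $(y-\tilde y)\xi_n'\to0$ such that $\xi_n=h\xi_n'$ stays away from zero. We have
\[
 x\xi_n=-(k_0+k_2y)\xi_n'=-(k_0+k_2\tilde y)\xi_n'+o(1)=\tilde x\xi_n+o(1).
\]
Since $a-f=m-z$, the $\xi_n$ are approximate eigenvectors at $z$. But $\langle\xi_n',h^*\xi_n\rangle=\|\xi_n\|^2$ does not tend to zero. By Lemma~\ref{lem:gram}(i), $\cS$ is singular. This completes the proof of Result~\ref{res:lower}.

\subsection{Proof of Result~\ref{res:class}}

Let $d=z'-z\ne0$. By \eqref{eq:four}, a relation of type $(1,1)$ or $(*,*)$ exists exactly in case (M). Type $(*,1)$ is type $(1,*)$ for the adjoint summands, and (M), (U) are invariant under adjoints. It remains to study
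\[
 \pi_k(a,a^*)=0,\qquad \pi_k(f,f^*+\bar d)=0 .
\]
A limit point of the vector states given by Lemma~\ref{lem:exist} with $h=1$ is a state $\phi$ with $\phi(a)=\phi(f)$ and $\phi(a^*a)=\phi(f^*f)$.

If $k_3=0$, applying $\phi$ to both relations gives $k_2\bar d=0$. Then $k=0$, since $a$ is non-scalar. We may therefore take $k_3=1$. Add $k_2$ to $a$ and subtract it from $b$, which leaves $m$ unchanged. For some $\ell,r\in\C$, the relations become
\begin{equation}\label{eq:rel}
 aa^*+\ell a=r,\qquad ff^*+(\ell+\bar d)f=r .
\end{equation}
Any solution of $xx^*+\ell x=r$ is normal: either $\ell x$ has scalar imaginary part with $\ell\ne0$, or $x$ is a multiple of a unitary. Applying $\phi$ to \eqref{eq:rel} now gives $\phi(f)=0$ and $r=\phi(a^*a)\ge0$. If $\ell\ne0$, it follows that $\ell a$ is self-adjoint and
\[
 a^2+\bar\ell a=r\bar\ell/\ell .
\]
The same applies to $f$ if $\ell+\bar d\ne0$. When both coefficients are non-zero, $t_f=t_a-d$, which is (M).

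If $\ell=0$, then $a=pu$ with $u$ unitary and $p=\sqrt r>0$. The normal operator $f+d/2$ has square $q^2:=d^2/4+rd/\bar d$, so it equals $-qs$ for a symmetry $s$. We obtain
\[
 m=\tfrac12(z+z')+pu+qs,\qquad |q|^2=p^2+|d|^2/4,\qquad d^2/4=q^2(1-p^2/|q|^2).
\]
This is (U). If $\ell=-\bar d$, then $ff^*=r$ and $(a-d/2)^2=q^2$, which is (U) with the summands exchanged. Conversely, in case (U) the number $\bar dq$ is real, and substitution verifies \eqref{eq:rel} with $r=p^2$ and $\ell=0$ or $\ell=-\bar d$.

The last assertion of Result~\ref{res:class} follows from \eqref{eq:gammad} and compactness.

\section{The singularity on the diagonal}\label{app:diag}

Let $P,Q$ be the operators in \eqref{eq:blocks} belonging to $G$, with $y=z-m$. Up to sign, the quantities
\[
 \Phi^R=\eta^2\tau(PP'),\qquad \Phi^L=\eta^2\tau(QQ'),\qquad \Psi=\eta^2\tau(PQ'),\qquad D_\eta,\qquad \overline{D_\eta}
\]
are entries of $\Gtwo$. Put $\Delta=\det\cB$, and write $[X]=\Delta X$. By \eqref{eq:master} and Lemma~\ref{lem:bulk}, $[\Gtwo]$ is real-analytic through $\eta=0$ at pairs of regular points.

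Differentiating $\fg=\tau(Py^*)$ and $\fo=\eta\tau(P)$ shows that, at a regular point and as $\eta\downarrow0$,
\begin{equation}\label{eq:limits}
 \Psi(z,z)=\partial_{\bar z}\fg\to\pi\rho,\qquad
 \eta^3\tau(P^2)=\tfrac12(\fo-\eta\partial_\eta\fo)\to\tfrac12\fo .
\end{equation}
In particular, $\eta D_\eta(z,z)=\fo-\eta^3\tau(P^2)\to\fo/2$.

Since $y'-y=d$, we have $|d|^2\tau(Q'P)=\tau(Q'(y'-y)P(y'-y)^*)$. Expand the right side, using $yPy^*=1-\eta^2Q$, $y'^*Q'y'=1-\eta^2P'$ and $Q'y'=y'P'$. With $\Sigma=\Phi^R+\Phi^L+D_\eta+\overline{D_\eta}$, the result is
\[
 \eta^2[\Sigma]+|d|^2[\Psi]=\eta(\fo+\fo')\Delta .
\]
Hence $[\Psi]$ vanishes at $\eta=0$, so $[\Psi]=\eta\mu$ with $\mu$ analytic near $(z_0,z_0,0)$. Dividing by $\eta$ and setting $\eta=0$ gives
\begin{equation}\label{eq:mu}
 (\fo+\fo')\Delta=|d|^2\mu .
\end{equation}
Near $(z_0,z_0)$, three singular values of $\cB$ are bounded below by Lemma~\ref{lem:kernel}. The fourth is at least $c|d|^2$ by \eqref{eq:lower} and \eqref{eq:gammad}. Therefore $\mu(z_0,z_0,0)\ne0$.

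At $z=z'=z_0$ and $\eta>0$, we have $[D_\eta]\Psi=\mu\,\eta D_\eta$. By \eqref{eq:limits}, this becomes $\pi\rho\,[D]=\mu\fo/2\ne0$ at $\eta=0$. Since $\Psi\ge0$, we conclude that $\rho(z_0)>0$. By \eqref{eq:mu}, $|d|^2D=(\fo+\fo')[D]/\mu$, and \eqref{eq:diag} follows. The upper bound on $s_{\min}(\cB)$ follows from $|D|\le C\|\cB^{-1}\|$. This proves Result~\ref{res:sharp}.

\section{Passage to finite matrices}\label{app:finite}

Let $u$ be a Haar unitary free from $M_N(\C)$, and denote the normalized trace of the resulting free model by $\tau_N$. We use two published estimates.

The first is \cite[Theorem~1.1]{Par}. Let $p$ be a fixed self-adjoint polynomial in $\mathbf U\otimes1_2$, its adjoint, and uniformly bounded deterministic matrices in $M_N(\C)\otimes M_2(\C)$. Then, for smooth $\varphi$,
\begin{equation}\label{eq:parraud}
 \Bigl|\frac1{2N}\mathbb E\Tr\varphi(p(\mathbf U))-\tau_N\bigl(\varphi(p(u))\bigr)\Bigr|
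 \le C\,\frac{\log^2N}{N^2}\,\|\varphi\|_{C^6}.
\end{equation}
The second is concentration on the unitary group \cite{MM}. A function that is $1$-Lipschitz for the Hilbert--Schmidt distance deviates from its median by more than $t$ with probability at most $Ce^{-cNt^2}$.

\begin{lemma}\label{lem:transfer}
Let $H,L_0,L_1\in M_N(\C)\otimes M_2(\C)$ and $\delta\ge0$ be uniformly bounded, and put $L(u)=L_0+uL_1u^*$. Suppose that
\[
 |\langle\zeta,H\zeta\rangle|\le(\|L(u)\zeta\|+\delta)^{1/2}
\]
for all unit vectors in a faithful representation of the $C^*$-algebra generated by $1$, $H$ and $L(u)$. Then, with probability at least $1-Ce^{-cN^{5/7}}$, every unit $\zeta\in\C^{2N}$ with $\|L(\mathbf U)\zeta\|\le1/N$ satisfies $|\langle\zeta,H\zeta\rangle|\le C(N^{-1/28}+\sqrt\delta)$.
\end{lemma}

\begin{proof}
Let $t=N^{-1/28}$ and $\omega\in\{\pm1,\pm i\}$. Since $\sqrt x\le t+x^2/t^3$ for $x\ge0$, the operator
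\[
 p(u)=L(u)^*L(u)+t^3\bigl(t+\sqrt\delta-\Re(\omega H)\bigr)
\]
is non-negative. Choose $\varphi\ge0$ equal to zero on $[0,\infty)$ and to one on $(-\infty,-t^4]$, with $\|\varphi\|_{C^6}\le Ct^{-24}$. By \eqref{eq:parraud}, the least eigenvalue of $p(\mathbf U)$ is below $-t^4$ with probability $O(N^{-1/7}\log^2N)$. Its median is thus at least $-t^4$ for large $N$. It is a uniformly Lipschitz function of $\mathbf U$, so $p(\mathbf U)\ge-2t^4$ except with probability $Ce^{-cNt^8}$. Evaluate this inequality at $\zeta$ for the four values of $\omega$.
\end{proof}

To prove Result~\ref{res:vectors}, fix $(z,z')\in\mathcal K\times\mathcal K'$. Apply Lemma~\ref{lem:gram}(i) and Remark~\ref{rem:robust} to the free algebras $M_N(\C)$ and $uM_N(\C)u^*$, with $\delta=\delta_N$. By \eqref{eq:lower}, the hypothesis of Lemma~\ref{lem:transfer} holds for
\[
 L(\mathbf U)=\begin{pmatrix}(\mathbf M-z)^\epsilon&0\\0&(\mathbf M'-z')^{\epsilon'}\end{pmatrix},\qquad
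 H=c\,\gamma(z,z')\begin{pmatrix}0&0\\\mathbf X&0\end{pmatrix},
\]
with a uniform $c$. Take a union bound over the four types and over a $1/N$-net of $\mathcal K\times\mathcal K'$, which has $O(N^4)$ points. Use $\zeta=(\xi,\xi')/\sqrt2$ at the net point nearest to $(\lambda,\lambda')$. Since $\gamma$ is Lipschitz on bounded sets, the result follows.

\section{Proof of Result~\ref{res:mirror}}

With $s=|w_a|^2+v_a^2$, inversion of $2\times2$ matrices and \eqref{eq:nilsol} give
\[
 \frac{\tau(aP_a)}{\tau(P_a)}=\frac{\tau(aQ_a)}{\tau(Q_a)}=\frac{\alpha^2w_a}{2s+\alpha^2}=\frac{\alpha z}{\alpha+\beta}.
\]
By Lemma~\ref{lem:gram}(ii), every left or right $\varepsilon$-eigenvector at $z\in\mathcal D$ therefore satisfies
\begin{equation}\label{eq:state}
 \langle\xi,(2a-z)\xi\rangle=\vartheta z\|\xi\|^2+O(\sqrt\varepsilon).
\end{equation}

\subsection{The divergence of the correlator}

Take $z=z_0$, $z'=-z_0$ and $x=2a-z$. Since $a^2=b^2=0$,
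\[
 (m+z)x=(2b+z)(m-z).
\]
In the notation of Appendix~\ref{app:diag}, it follows that $x^*P'^{-1}x\le CP^{-1}$, or equivalently $xPx^*\le CP'$. By Cauchy--Schwarz,
\[
 \tau(PP')\ge c\,\|P^{1/2}xP^{1/2}\|_2^2\ge c\,\frac{|\tau(xP^2)|^2}{\tau(P^2)} .
\]
By \eqref{eq:limits}, $\tau(P^2)\asymp\eta^{-3}$, while $\|(m-z)P\|_2^2\le\tau(P)=O(1/\eta)$. Thus $P/\|P\|_2$ is a right $O(\eta)$-eigenvector, and \eqref{eq:state} gives $\tau(xP^2)/\tau(P^2)\to\vartheta z\ne0$. Hence $\Phi^R\ge c/\eta$. The same argument for the adjoints gives $\Phi^L\ge c/\eta$.

At $(z_0,-z_0)$ and $\eta=0$, the kernel of $\cB$ is one-dimensional by Result~\ref{res:class} and Lemma~\ref{lem:kernel}. So \eqref{eq:lower} gives $|\Delta|\ge c\eta$ for small $\eta$, and $[\Phi^R]$, $[\Phi^L]$ are non-zero at $\eta=0$. The adjugate of $\cB$ has rank one there, so $[\Gtwo]$ has rank at most one. The vanishing of its minor on diagonal matrices reads $[D][\overline D]=[\Phi^R][\Phi^L]$. Therefore $[D]\ne0$.

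Now keep $\eta=0$ and let $(z,z')$ vary near $(z_0,-z_0)$. We have shown that $|D|\asymp\Phi^R\asymp1/|\Delta|$ for $z'\ne-z$. The analytic function $\Delta/[\Phi^R]=1/\Phi^R$ is non-negative and vanishes on $z+z'=0$. It is thus $O(|z+z'|^2)$, which is the lower bound in (i).

For the upper bound we estimate $\gamma$. The mixed types are bounded below, since $\{1,a,a^*,aa^*\}$ and $\{1,a,a^*,a^*a\}$ are linearly independent. For type $(1,1)$, the coefficients of $1,a$ in $\pi_k(a,a)$ and of $1,-b$ in $\pi_k(f,f')$ are
\[
 k_0,\qquad k_1+k_2,\qquad k_0+k_1z+k_2z'+k_3zz',\qquad k_1+k_2+k_3(z+z').
\]
This linear map of $k$ is bounded and has determinant $(z'-z)(z+z')$. Type $(*,*)$ is its conjugate. Hence $\gamma\ge c|z+z'|^2$ near $(z_0,-z_0)$, and $|D|\le C/\gamma$ completes (i).

\subsection{The mirror overlaps}

Split $\mathbf U$ into $n\times n$ blocks $\mathbf U_{pq}$, and let $E_1,E_2$ be the two block columns of the identity. Then $\mathbf M$ is the product of the square matrices $(E_1,\mathbf UE_1)$ and $(\alpha E_2,\beta\mathbf UE_2)^*$. Reversing the product and conjugating by a diagonal matrix shows that $\mathbf M$ has the eigenvalues of $\sqrt{\alpha\beta}\,\mathbf W$, where
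\[
 \mathbf W=\begin{pmatrix}0&\mathbf U_{21}\\\mathbf U_{12}^*&0\end{pmatrix}.
\]
They occur in opposite pairs. They are simple and non-zero when $\mathbf U$ rotates the coordinate planes $(k,n+k)$ by distinct angles in $(0,\pi/2)$. By analyticity on the connected group $\mathrm U(N)$, this holds almost surely.

The matrix $\mathbf T=2\alpha\mathbf J-\mathbf M$ satisfies $\mathbf T\mathbf M=-\mathbf M\mathbf T$ and $\mathbf T^2=-\mathbf M^2$. We may therefore take $\mathbf R_{i^\star}=\mathbf T\mathbf R_i/\lambda_i$ and $\mathbf L_{i^\star}^*=-\mathbf L_i^*\mathbf T/\lambda_i$. If $\ell,r$ are the unit vectors along $\mathbf L_i,\mathbf R_i$, then
\[
 \frac{\overline{\cO_{ii^\star}}}{\cO_{ii}}
 =-\frac{\langle\ell,(2\alpha\mathbf J-\lambda_i)\ell\rangle}{\lambda_i}\,
 \frac{\langle r,(2\alpha\mathbf J-\lambda_i)r\rangle}{\lambda_i},
 \qquad \cO_{ii}=\frac1{|\langle\ell,r\rangle|^2}.
\]
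The $*$-moments of $\mathbf J$ do not depend on $N$, so Lemma~\ref{lem:gram}(ii) and \eqref{eq:state} hold in the free model of Appendix~\ref{app:finite}. Apply Lemma~\ref{lem:transfer} with $\delta=0$ and $L(\mathbf U)=\diag((\mathbf M-z)^*,\mathbf M-z)$, for $z$ in a $1/N$-net of $\mathcal K$. For $H$, take $c(2\alpha\mathbf J-z-\vartheta z)$ in either diagonal block, or $c\mathbf 1$ in an off-diagonal block. This shows that both fractions in the first formula are $\vartheta+O(N^{-1/28})$, and that $|\langle\ell,r\rangle|\le CN^{-1/28}$. The Borel--Cantelli lemma gives (ii).

\subsection{Eigenvalues in the bulk}

By asymptotic freeness of two projections of trace $1/2$, the squared singular values of $\mathbf U_{21}$ and $\mathbf U_{12}$ converge almost surely to the arcsine law on $[0,1]$ \cite{MS}. The mean singular value of $\mathbf W$ thus tends to $2/\pi$. The sum of the moduli of the eigenvalues is at most the sum of the singular values. Since $2/\pi<0.7\times0.91$, at least $9\%$ of the eigenvalues of $\mathbf W$ eventually have modulus at most $0.7<1/\sqrt2$.

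Each of the two blocks is distributed as $\mathbf G_2(\mathbf G^*\mathbf G)^{-1/2}$, where $\mathbf G$ is a $2n\times n$ standard complex Gaussian matrix with lower half $\mathbf G_2$. We have
\[
 \mathbb E|\det\mathbf G_2|^{-1}=\prod_{j=1}^n\frac{\Gamma(j-1/2)}{\Gamma(j)}\le\frac{C^n}{\sqrt{n!}},
\]
and $\|\mathbf G\|\le4\sqrt n$ except with exponentially small probability. Markov's inequality and Borel--Cantelli give $|\det\mathbf W|\ge e^{-CN}$ for all large $N$, almost surely. As $\|\mathbf W\|\le1$, the fraction of eigenvalues of modulus below $\delta$ is at most $C/\log(1/\delta)$. This is below $4\%$ for a small fixed $\delta$. The annulus $\mathcal K=\{\delta\le|z|/\sqrt{\alpha\beta}\le0.7\}$ therefore satisfies (iii).

\begin{thebibliography}{99}

\bibitem{BES} Z.~Bao, L.~Erd\H os and K.~Schnelli. Local stability of the free additive convolution. \emph{J. Funct. Anal.} 271, 2016. arXiv:1508.05905.

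\bibitem{BMS} S.~T. Belinschi, T.~Mai and R.~Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732, 2017. Numbering as in arXiv:1303.3196.

\bibitem{BZ} F.~Benaych-Georges and O.~Zeitouni. Eigenvectors of non normal random matrices. \emph{Electron. Commun. Probab.} 23, 2018.

\bibitem{BL} P.~Biane and F.~Lehner. Computation of some examples of Brown's spectral measure in free probability. \emph{Colloq. Math.} 90, 2001.

\bibitem{BLS} C.~Bordenave, C.~Letrouit and M.~Sabri. Quantum mixing on large Schreier graphs. Preprint, 2026.

\bibitem{BD} P.~Bourgade and G.~Dubach. The distribution of overlaps between eigenvectors of Ginibre matrices. \emph{Probab. Theory Related Fields} 177, 2020.

\bibitem{Bou} P.~Bousseyroux. A rank-two spherical transform for eigenvector and singular-vector overlaps. arXiv:2609.22334, 2026.

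\bibitem{CM} J.~T. Chalker and B.~Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. \emph{Phys. Rev. Lett.} 81, 1998.

\bibitem{CEHK} G.~Cipolloni, L.~Erd\H os, J.~Henheik and O.~Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718, 2024.

\bibitem{CES} G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder. Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. \emph{Comm. Pure Appl. Math.} 76, 2023.

\bibitem{CEX} G.~Cipolloni, L.~Erd\H os and Y.~Xu. Optimal decay of eigenvector overlap for non-Hermitian random matrices. Preprint, 2024.

\bibitem{FS} A.~Fig\`a-Talamanca and T.~Steger. Harmonic analysis for anisotropic random walks on homogeneous trees. \emph{Mem. Amer. Math. Soc.} 110, 1994.

\bibitem{Leh} F.~Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183, 2001.

\bibitem{MM} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.

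\bibitem{MS} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{NT} M.~A. Nowak and W.~Tarnowski. Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach. \emph{J. High Energy Phys.} 2018(6):152.

\bibitem{Par} F.~Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices. \emph{Probab. Theory Related Fields} 182, 2022. arXiv:2005.13834.

\bibitem{WW} J.-H. Wang and P.~Y. Wu. Sums of square-zero operators. \emph{Studia Math.} 99, 1991.

\end{thebibliography}

\end{document}
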